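# When Can a Static Scene Trap a Camera That Switches Between Dynamic Movement Primitives and Image-Based Visual Servo Control?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Switching between a Dynamic Movement Primitive (DMP) and Image-based Visual Servo (IBVS) control has been certified by an average dwell time, which treats feature loss as an arbitrary function of time. In a static scene, visibility is a function of the camera pose. This paper asks whether such a scene can prevent convergence when no dwell time is enforced. The controllers share a goal, and the DMP is critically damped with vanishing forcing. The poses at which IBVS runs form a bounded neighborhood of the goal with no radial walls. For a translating camera, convergence is proven to be global for all gains. For six degrees of freedom, the question is studied near the goal, for small scaled copies of a scene. Let $\lambda_1,\lambda_2$ be the position and orientation rates of the DMP, and let $p(u)=u^2+k_vu+k_p$ be the characteristic polynomial of IBVS. If $p(-\lambda_1)=p(-\lambda_2)$, no scene prevents convergence, even for gains that a moving occluder destabilizes. If the two values differ and common switching signals can amplify both linearized subsystems without bound, then some scene traps an open set of initial states. For $\lambda_1+\lambda_2\le k_v$, a necessary and sufficient test is obtained in terms of one explicit integral.

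## I. Introduction

An eye-in-hand robot often has to approach a part that is not continuously visible. Rotithor, Salehi, Tunstel and Dani [1] address this problem by running a DMP [2] while the features are unavailable and an IBVS law [3] while they are available. They prove an ultimate bound under an average dwell time condition [4]. Enforcing the condition has a cost. In their second experiment, the DMP is kept active for about 35 s although the marker is visible. The occlusions in that experiment are produced by moving a sheet of paper. Many losses of visibility, however, are caused by things that stay in place, such as a fixture or the edge of the image. The active controller is then determined by the pose, and it is natural to ask whether waiting is still necessary.

Switched systems analysis has been applied to hybrid visual servoing [5] and to estimation and tracking with intermittent images [6], [7]. The results in [6], [7] constrain the timing of the switches. Another approach changes the control law so that the features are never lost; see [8] for a recent example. For one degree of freedom, stability under arbitrary switching is decided by a worst-case trajectory [9], [10]. This criterion is applied to position–force switching in [11]. Sufficient conditions on time-varying stiffness and damping are given in [12].

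In contrast, the switching in this paper is restricted only by being a function of the pose. For one degree of freedom, such a force has a potential and a classical energy argument applies. For several degrees of freedom, the switched force is not conservative and energy can be gained along closed paths. To the author's knowledge, the gains for which a scene can exploit this have not been characterized. The contributions are as follows, for the controllers and scenes defined in Section II.

- For a translating camera, the nonlinear switched system is proven to converge globally for all gains and all scenes, with no dwell time (Theorem 1).
- For six degrees of freedom, local convergence in every sufficiently small copy of a given scene is proven in two cases: when $p(-\lambda_1)=p(-\lambda_2)$, and when no signal keeps both linearized subsystems from decaying (Theorem 2).
- If $p(-\lambda_1)\ne p(-\lambda_2)$ and both subsystems can be amplified together without bound, a scene is constructed whose small copies trap an open set of states of the nonlinear system (Theorem 3).
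- For $\lambda_1+\lambda_2\le k_v$, all gains are classified (Theorem 4). When $\lambda_1+\lambda_2<k_v$ and $\lambda_1\neq\lambda_2$, the slower DMP rate decides whether a moving occluder is harmful, and the faster rate decides whether a static scene is.

Several standard ideas are used. These are the decay of angular momentum under linear drag (see, e.g., [13]), controllability by recurrence [14], and pole assignment by periodic memoryless output feedback [15]. The versions needed here are proven in full.

Section II formulates the problem, and Section III treats the individual subsystems. Sections IV and V prove convergence and construct the trap. Section VI gives the explicit criterion and applies it to the gains of [1].

*Notations:* The Euclidean norm and its induced norm are denoted by $\|\cdot\|$. A *signal* is a measurable function of time with values in $[0,1]$. A solution of a differential equation is *persistent* if it is defined on $\mathbb R$ and the norm of its state is bounded above and away from zero.

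## II. Problem Formulation

Let $q=(q_1,q_2)\in\mathbb R^3\times\mathbb R^3$ be the translation and the angle-axis orientation of the camera relative to the goal, and let $x=(q,\dot q)$. Feature $j$ has normalized image coordinates $s_j$, desired coordinates $s_j^*$ and desired depth $Z_j^*$. The errors $e_j=s_j-s_j^*$ are stacked in $e$. Let $\widehat L$ be the interaction matrix at the current features and the desired depths. The translational part of its $j$th block is $[-I_2,\ s_j]/Z_j^*$. The two acceleration laws of [1] are

$$\dot\xi_c=\widehat L^{+}\big(-k_pe-k_v\widehat L\xi_c\big),\qquad \tau^2\dot\xi_{c^*}=-\Gamma q-\tau\Lambda\xi_{c^*}+\tau^2w(t).\tag{1}$$

Here $\xi_c$ and $\xi_{c^*}$ are the camera velocity in the current and goal frames, $k_p,k_v>0$, and $w$ is the learned forcing. The estimate $\widehat L\xi_c$ of $\dot e$ is one of the options given in [1]. Contact with the environment is not modeled.

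**Assumption 1.** Both laws have the same goal, and $\widehat L$ has full column rank there. The DMP is critically damped as in [1], that is, $\Gamma=\tau^2\mathrm{diag}\{\lambda_1^2I_3,\lambda_2^2I_3\}$ and $\Lambda=2\tau\,\mathrm{diag}\{\lambda_1I_3,\lambda_2I_3\}$ with $\lambda_i>0$. Its phase is not reset at the switches, so $w(t)\to0$.

Let $a=1$ select IBVS and $a=0$ select the DMP. Near the goal, $e=\widehat Lq+O(\|q\|^2)$, and both camera velocities equal $\dot q+O(\|x\|^2)$. The switched system is therefore

$$\ddot q_i=-k_i(a)q_i-d_i(a)\dot q_i+R_i,\qquad \|R_i\|\le C\big(\|x\|^2+(1-a)\|w(t)\|\big),\tag{2}$$

where

$$k_i(a)=(1-a)\lambda_i^2+ak_p,\qquad d_i(a)=2(1-a)\lambda_i+ak_v .$$

With $R_i=0$, (2) is called the *tangent system*.

**Definition 1.** A *scene* is a bounded set $S$ of poses that contains $0$ in its interior and has no radial walls. The last condition means that every line through $0$ meets $\partial S$ in a set of zero length. A solution *obeys* $S$ if its signal equals $1$ when $q\in\operatorname{int}S$ and $0$ when $q\notin\overline S$.

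Any value in $[0,1]$ is allowed on $\partial S$, so Filippov solutions [16] are included.

*Remark 1.* There are no radial walls if $\partial S$ lies in finitely many algebraic hypersurfaces that miss the goal. For a translating camera, this covers the image border, a finite detection range and polyhedral occluders in general position.

**Problem Description:** The IBVS law is local. For six degrees of freedom, the shape of the scene is therefore fixed and its size is made small.

**Definition 2.** The gains are *safe* if, for every scene $S$, there are $\delta,\varepsilon_0>0$ with the following property. For each $\varepsilon\in(0,\varepsilon_0]$, every solution of (2) that obeys $\varepsilon S$ and has $\|x(t_0)\|\le\delta$ and $\sup_{t\ge t_0}\|w\|\le\delta$ converges to zero.

The gains *admit a trap* if there are a scene $S$, a compact set $K\not\ni0$ with nonempty interior, and $T_1,\varepsilon_0>0$ with the following property. For each $\varepsilon\in(0,\varepsilon_0]$, every solution of (2) that obeys $\varepsilon S$ and has $x(t_0)\in\varepsilon K$ and $\sup_{t\ge t_0}\|w\|\le\varepsilon\varepsilon_0$ satisfies $x(t_0+nT_1)\in\varepsilon K$ for all $n\geq0$.

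The two properties exclude each other. The problem is to decide which of them holds.

## III. Position and Orientation Subsystems

Each coordinate of $q_i$ in the tangent system satisfies

$$\ddot z_i+d_i(a)\dot z_i+k_i(a)z_i=0.\tag{3}$$

Let $A_i(a)$ be the matrix of (3) for the state $y_i=(z_i,\dot z_i)$, and let $\Phi_i^a(t)$ be its transition matrix from time $0$. Define

$$m_a(t)=\min_{i=1,2}\|\Phi_i^a(t)\|,\qquad p_i=p(-\lambda_i),\qquad c=k_p-k_v^2/4,$$

where $p(u)=u^2+k_vu+k_p$. Note that $p_1=p_2$ if and only if $\lambda_1=\lambda_2$ or $\lambda_1+\lambda_2=k_v$.

With $r_i=\dot z_i+\lambda_iz_i$, equation (3) becomes

$$\dot z_i=-\lambda_iz_i+r_i,\qquad \dot r_i=-ap_iz_i-\big((1-a)\lambda_i+a(k_v-\lambda_i)\big)r_i.\tag{4}$$

If $p_i\ne0$, then $\zeta_i=\big(p_iz_i+(k_v/2-\lambda_i)r_i,\ r_i\big)$ are coordinates. Substitution, using $p_i=(k_v/2-\lambda_i)^2+c$, gives

$$\dot\zeta_i=-\tfrac12d_i(a)\zeta_i+\begin{bmatrix}0&(1-a)p_i+ac\\-a&0\end{bmatrix}\zeta_i.\tag{5}$$

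The eigenvalues of $A_i(a)$ are $-d_i(a)/2\pm\mathrm j\omega_i$, where

$$\omega_i^2=a(1-a)p_i+a^2c.\tag{6}$$

Set $J(\lambda)=-\infty$ if $p(-\lambda)\le0$. Otherwise, set

$$J(\lambda)=\int_0^\infty\left[\frac{u}{\min\{(u+\lambda)^2,\,p(u)\}}-\frac{u}{\max\{(u-\lambda)^2,\,p(-u)\}}\right]du.\tag{7}$$

The next lemma is the known worst-trajectory criterion [9]–[11] in the form needed below. The index $i$ is dropped.

**Lemma 1.** (a) If $p(-\lambda)\le0$, then (3) is exponentially stable, uniformly over all signals.

(b) Let $p(-\lambda)>0$. A solution with finitely many extrema on $[0,\infty)$ tends to zero. From one extremum to the next, $|z|$ is multiplied by at most $e^{J(\lambda)}$. Equality determines the signal almost everywhere. Repeating this extremal signal gives a periodic signal with at most one IBVS arc and one DMP arc per period, and with the Floquet multiplier $-e^{J(\lambda)}$.

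*Proof:* (a) Here $|p(-\lambda)|=\lambda(k_v-\lambda)-k_p$. Choose $\vartheta\in(0,\lambda)$ with $|p(-\lambda)|<\vartheta(k_v-\lambda)$. In the coordinates $(\vartheta z,r)$, system (4) is strictly diagonally dominant with negative diagonal for all $a\in[0,1]$. Hence $\max\{\vartheta|z|,|r|\}$ decays exponentially.

(b) The slope $u=\dot z/z$ satisfies $\dot u=-P_a(u)$, where $P_a(u)=(1-a)(u+\lambda)^2+ap(u)$. This polynomial is positive for $u\ge0$. Between consecutive extrema, $u$ therefore goes from $0$ to $-\infty$, and then from $+\infty$ to $0$. If there are only finitely many extrema, then $|z|$ is eventually decreasing. In that case $\dot z$ is integrable and Lipschitz, so $\dot z\to0$, and (3) forces $z\to0$.

Let $P^*(u)$ be the larger of $P_0(u),P_1(u)$ for $u<0$ and the smaller for $u\geq0$. The function $W=\ln|z|+\int_0^uv\,dv/P^*(v)$ satisfies

$$\dot W=u\big(1-P_a(u)/P^*(u)\big)\le0.$$

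It equals $\ln|z|$ at the extrema. At a zero of $z$ it jumps by $J(\lambda)$, because $\ln|z|+\ln|u|=\ln|\dot z|$ is continuous there. This proves the bound.

Equality requires $P_a(u)=P^*(u)$ almost everywhere. Then $u$ is strictly decreasing between the zeros of $z$, and the mode is determined by the sign of $\dot z\big((k_v-2\lambda)\dot z+(k_p-\lambda^2)z\big)$. This product of two nonzero linear forms changes sign at most twice per half-turn of the state. ∎

In particular, all solutions of (3) tend to zero for all signals if and only if $J(\lambda)<0$.

## IV. Stability Analysis in a Static Scene

The analysis shows that a solution that fails to converge produces a persistent solution of the tangent system. Persistent solutions are then shown to have a very restricted form.

**Lemma 2.** Consider uniformly bounded solutions of the tangent system with additive errors that tend to zero uniformly, defined on intervals that exhaust an interval. A subsequence converges locally uniformly to a solution of the tangent system, and its signals converge weakly to the signal of the limit. If all the solutions obey one scene, so does the limit.

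*Proof:* The states are uniformly Lipschitz and the equation is affine in $a$. The Arzelà–Ascoli theorem and weak-* compactness give the first claim. The second holds because the interior and the exterior of the scene are open. ∎

**Lemma 3.** Let a persistent solution of the tangent system obey a scene $S$. Then $q_i=z_in_i$ for constant unit vectors $n_i$, where $z_1$ and $z_2$ are both persistent solutions of (3) and are not proportional.

*Proof:* The angular momenta $h_i=q_i\times\dot q_i$ satisfy

$$\dot h_i=-d_i(a)h_i.\tag{8}$$

They are bounded for negative time, so they vanish. Thus $q_i(0)$ and $\dot q_i(0)$ lie on a line through $0$, and linearity gives $q_i=z_in_i$.

Next, a bounded solution that obeys $S$ and stays on one line of $\mathbb R^6$, say $q=zn$, must converge to zero. Indeed, $z$ satisfies (3) for some $i$. Put $\hat k(v)=k_i(1)$ if $vn\in\operatorname{int}S$ and $\hat k(v)=k_i(0)$ otherwise, and define

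$$E=\tfrac12\dot z^2+\int_0^z\hat k(v)v\,dv .$$

The set $\{v:vn\in\partial S\}$ is null, so $\dot z=0$ at almost every time at which $q\in\partial S$. Consequently $\dot E=-d_i(a)\dot z^2$ almost everywhere. It follows that $\dot z$ is square integrable and Lipschitz, so $\dot z\to0$. The potential then converges. It is strictly monotone on each half-line, so $z$ converges, and (3) shows that the limit is zero.

Proportional $z_1,z_2$ are therefore impossible. Suppose finally that $y_i(t_n)\to0$ for some $i$ and some times $t_n$. By Lemma 2, the shifts by $t_n$ have a limit that is persistent and obeys $S$. Its $i$th component vanishes at time $0$, hence identically. The limit thus stays on one line, which is a contradiction. ∎

To bound the solutions, let

$$V=\sum_i\big(\|\dot q_i\|^2+\lambda_i^2\|q_i\|^2+2\eta\,q_i^T\dot q_i\big)$$

with $\eta>0$ small. Write $k_i(a)q_i=\lambda_i^2q_i+a(k_p-\lambda_i^2)q_i$. For a solution obeying $\varepsilon S$, the last term is $O(\varepsilon)$, and $d_i(a)$ lies between positive constants. Hence there are $\kappa,C'>0$, independent of $\varepsilon$, with

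$$\dot V\le-\kappa\|x\|^2+C'\|x\|\big(\varepsilon+\|R_1\|+\|R_2\|\big).\tag{9}$$

**Theorem 1.** Let Assumption 1 hold, and let the orientation error, the initial angular velocity and the orientation forcing be zero. Let $S\subset\mathbb R^3$ be a scene of camera positions such that, on $\overline S$, all depths are positive and $\widehat L$ has full column rank. Then, for all positive gains, every solution of (1) that obeys $S$ converges to the goal.

*Proof:* Write $q_1=(q_\parallel,q_\perp)\in\mathbb R^2\times\mathbb R$. Under translation, the depth of feature $j$ is $Z_j=Z_j^*-q_\perp$, and $Z_js_j=Z_j^*s_j^*-q_\parallel$. Therefore $Z_j^*e_j=q_\perp s_j-q_\parallel$, which is the identity $e=\widehat L\,(q_1,0)$. It gives $\widehat L^+e=(q_1,0)$. Thus neither law generates rotation, and (2) holds globally with $q_2=0$ and $\|R_1\|\le(1-a)\|w\|$.

By (9) with $\varepsilon=1$, every solution is bounded. Near $x=0$ only IBVS is active, so all solutions that enter some ball about $x=0$ converge. A nonconvergent solution avoids this ball. By Lemma 2, its forward shifts have a persistent limit that obeys $S$. By (8) this limit stays on a line, and the energy argument of Lemma 3 gives a contradiction. ∎

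**Theorem 2.** Under Assumption 1, the gains are safe if either of the following conditions holds.

I. $p_1=p_2$.

II. $m_a(t)\to0$ as $t\to\infty$ for every signal $a$.

More generally, they are safe whenever no signal gives (3) a pair of persistent, nonproportional solutions $z_1,z_2$.

*Proof:* Assume that there is no such pair, and fix $S$. For small $\delta$ and $\varepsilon_0$, inequality (9) keeps the solutions of Definition 2 in a ball on which the term $O(\|x\|^3)$ is absorbed. Hence $\limsup_{t\to\infty}\|x\|\le C_1\varepsilon$, with $C_1$ independent of $\varepsilon$.

The rescaled state $x/\varepsilon$ obeys $S$. It satisfies the tangent system up to an error $O(\varepsilon\|x/\varepsilon\|^2+(1-a)\|w\|/\varepsilon)$. There is thus a ball about $0$, independent of $\varepsilon\le1$, from which all rescaled solutions converge.

Suppose that nonconvergent solutions exist for a sequence $\varepsilon_n\to0$. After rescaling, they avoid this ball. Shift the $n$th solution so far forward that, on $[-n,\infty)$, its rescaled norm is at most $C_1+1$ and $\|w\|\le\varepsilon_n^2$. Lemma 2 gives a persistent solution that obeys $S$, and Lemma 3 gives a pair, contrary to the assumption.

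It remains to exclude a pair under each condition. A pair keeps both $\|\Phi_i^a(t)\|$ bounded away from zero, which contradicts Condition II.

Under Condition I, Lemma 1(a) allows the assumption $p_1=p_2>0$. The matrices in (5) then coincide and have zero trace. Hence $D=\det(\zeta_1,\zeta_2)$ satisfies $\dot D=-\frac12(d_1+d_2)D$. It is bounded on $\mathbb R$, so $D=0$. Consequently, for a constant $\kappa_0\neq0$,

$$\zeta_1(t)=\kappa_0\exp\Big(-(\lambda_1-\lambda_2)\int_0^t(1-a)\Big)\zeta_2(t).$$

If $\lambda_1=\lambda_2$, then $z_1$ and $z_2$ are proportional. Otherwise persistence forces $\int_0^\infty(1-a)<\infty$. Then (3) is an integrable perturbation of the exponentially stable IBVS equation, and its solutions tend to zero. Both cases are contradictions. ∎

*Remark 2.* A moving occluder needs to excite only one subsystem. Lemma 3 shows that a scene must sustain both. A pose moving on a line does not reveal whether the camera is approaching or leaving the goal, and a second coordinate is needed to supply this information.

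## V. Construction of a Trap

**Theorem 3.** Under Assumption 1, suppose that $p_1\ne p_2$ and $\sup_{a,\,t\ge0}m_a(t)=\infty$. Then the gains admit a trap. The scene can be chosen to depend only on $\|q_1\|$ and $\|q_2\|$.

The hypotheses of Theorem 3 are in force throughout this section. By Lemma 1(a), $p_1,p_2>0$. By (6), $\omega_1^2\neq\omega_2^2$ for all $a\in(0,1)$, and both are positive on an interval $\mathcal I=(0,a_0)\subset(0,1)$.

### A. Controllability and Pole Assignment

Write the two equations (3) as $\dot y=A(a)y=(A(0)+a\Delta)y$, with $y=(y_1,y_2)$ and $z=(z_1,z_2)$. Only states with $y_1\ne0$ and $y_2\neq0$ are considered.

An arc with constant $a\in(0,1)$ is *regular* if $\omega_1^2\omega_2^2\neq0$ and neither $y_i$ is an eigenvector of $A_i(a)$. This is an open condition, and it always holds for $a\in\mathcal I$. At a given state it fails for only finitely many $a$, because $p_i\ne0$ means that $A_i(0)$ and $A_i(1)$ have no common eigenvector. A finite concatenation of regular arcs is a *regular trajectory*.

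**Lemma 4.** (a) On every subinterval of a regular arc, the linearized system $\delta\dot y=A(a)\delta y+\Delta y(t)\,\delta a$ is controllable.

(b) If $a\in\mathcal I$, $\delta\dot y=A(a)\delta y$, and $\det(\dot z,\delta z)=0$ on a subinterval, then $\delta y$ is a constant multiple of $\dot y$.

*Proof:* (a) The position entries of $\Delta y$ are zero. Its velocity entries are $f_i=(\lambda_i^2-k_p)z_i+(2\lambda_i-k_v)\dot z_i$. A mode $e^{\sigma t}$ of $z_i$ enters $f_i$ with the factor $(\sigma+\lambda_i)^2-p(\sigma)$. If this factor vanished, the characteristic equation $(1-a)(\sigma+\lambda_i)^2+ap(\sigma)=0$ would give $p_i=0$. Thus $f_i$ contains both modes.

Suppose that $\psi^Te^{-A(a)t}\Delta y(t)\equiv0$. This expression equals $\phi_1f_1+\phi_2f_2$, where $\phi_i=\psi_i^Te^{-A_i(a)t}(0,1)^T$. It is a combination of exponentials with the five distinct exponents $0$, $\pm2\mathrm j\omega_1$, $\pm2\mathrm j\omega_2$. The coefficient at $\pm2\mathrm j\omega_i$ is the product of a modal coefficient of $\phi_i$ and one of $f_i$. Hence $\phi_i\equiv0$. Since $(A_i(a),(0,1)^T)$ is a controllable pair, $\psi=0$.

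(b) Up to a common exponential factor, both sides of $\dot z_1\delta z_2=\delta z_1\dot z_2$ are products of a sinusoid of frequency $\omega_1$ and one of frequency $\omega_2$. Since $\omega_1\ne\omega_2$, the four products of sines and cosines are linearly independent. Thus $\dot z_1\otimes\delta z_2=\delta z_1\otimes\dot z_2$, and $\delta z$ is a constant multiple of $\dot z$. ∎

By (a) and the implicit function theorem, every state near the start of a regular arc can be steered to every state near its end. The required change of $a$ is bounded by a constant times the endpoint errors. It can be chosen to be a step function, or to be smooth with compact support. This operation is called a *correction*.

**Lemma 5.** Let $\mathcal V$ be a real space of dimension three. Let $b(t)\in\mathcal V$ and $\nu(t)\in\mathcal V^*$ be analytic on an open interval, with values spanning these spaces and with $\nu(t)b(t)=0$. Let $M$ be a linear map of $\mathcal V$ with $0<\det M<1$. Then there are times $t_1<\dots<t_5$ and gains $g_j$ such that all eigenvalues of $MG_5\cdots G_1$ lie in the open unit disc, where $G_j=I+g_jb_j\nu_j$, $b_j=b(t_j)$ and $\nu_j=\nu(t_j)$.

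*Proof:* Each condition imposed on the times below is the nonvanishing of an analytic function that is not identically zero. The conditions can therefore be met in the required order.

Choose $t_1<t_2$ with $\nu_1b_2\ne0$ and $\nu_2b_1\neq0$. Let $u$ span $\ker\nu_1\cap\ker\nu_2$, and put $v=M^{-1}u$. Then $u,b_1,b_2$ is a basis. Choose later times $t_3<t_4<t_5$ such that $b_3,b_4,b_5$ and $v,b_4,b_5$ are bases and $\nu_3u$, $\nu_4b_3$, $\nu_5v$ are nonzero.

For $\rho\in(\det M,1)$, write $\rho v-u=c_3b_3+c_4b_4+c_5b_5$. The coefficient $c_3$ is a nonconstant affine function of $\rho$, so $\rho$ can be chosen with $\nu_4(u+c_3b_3)\ne0$. The gains

$$g_3=\frac{c_3}{\nu_3u},\qquad g_4=\frac{c_4}{\nu_4(u+c_3b_3)},\qquad g_5=\frac{c_5}{\rho\,\nu_5v}$$

give $M'u=\rho u$ for $M'=MG_5G_4G_3$. The maps $G_1,G_2$ fix $u$.

Let $(m_{jk})$ be the matrix of $M'$ on $\mathcal V/\mathbb Ru$ in the basis $b_1,b_2$. On this quotient, the trace of $M'G_2G_1$ is

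$$m_{11}+m_{22}+m_{21}\hat g_1+m_{12}\hat g_2+m_{22}\hat g_1\hat g_2,$$

where $\hat g_1=g_1\nu_1b_2$ and $\hat g_2=g_2\nu_2b_1$. It is affine in each gain. It is nonconstant because $(m_{jk})$ is invertible, so it has a zero. At that zero, the two remaining eigenvalues have sum $0$ and product $\det M/\rho\in(0,1)$. ∎

### B. Proof of Theorem 3

The proof first constructs a periodic orbit. Its signal is then converted into a smooth, stabilizing function of the pose, and finally into a scene.

**Step 1. A periodic orbit.** The pairs of directions $(y_1/\|y_1\|,y_2/\|y_2\|)$ form a torus. For a constant $a\in\mathcal I$, the induced flow $\varphi$ is conjugate to a linear flow.

Fix a point of the torus. Corrections steer every point of a neighborhood $U$ of it to every point of a neighborhood $U'$ of its image under $\varphi_1$. By recurrence, the original point belongs to $\varphi_t(U')$ for some $t\ge0$. All points of $U\cap\varphi_t(U')$ can therefore be steered to one another. Since the torus is connected, any pair of directions can be steered to any other by a step signal with values in $\mathcal I$.

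By hypothesis, there are signals whose transition matrices $\Phi_{1,n},\Phi_{2,n}$ both have norms tending to infinity. Write their singular value decompositions as

$$\Phi_{i,n}=\sigma_{i,n}u_{i,n}v_{i,n}^T+\sigma'_{i,n}u'_{i,n}v_{i,n}'^{\,T}.$$

The determinants are at most $1$, so $\sigma_{i,n}\to\infty$ and $\sigma_{i,n}'\to0$. Along a subsequence, $u_{i,n}\to u_i$ and $v'_{i,n}\to v_i'$. Choose a trajectory with step signal in $\mathcal I$ from $(u_1,u_2)$ to $(c_1v_1',c_2v_2')$, for some $c_1,c_2>0$. The states

$$c_iv'_{i,n}+v_{i,n}/\sigma_{i,n}$$

tend to the end of this trajectory, and their images under $\Phi_{i,n}$ tend to its start.

Fix a large $n$ and approximate its signal in $L^1$ by a step signal. Adjust the values one after another so that all arcs are regular. Follow this trajectory by the steering trajectory, and close the loop with a correction. The result is a periodic regular trajectory, of period $T$, that contains an arc with value in $\mathcal I$.

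**Step 2. Transversal crossings.** Let $\gamma=(z_1^2,z_2^2)$. The states with $\dot\gamma=0$ form a set $\mathcal B_1$ of codimension two in $\mathbb R^4$. The pairs of states with $\gamma=\gamma'$ and $\det(\dot\gamma,\dot\gamma')=0$ form an algebraic set $\mathcal B_2$ of codimension at least three in $\mathbb R^8$. Indeed, the first equation defines four subspaces $z_i'=\pm z_i$ of codimension two, and the determinant is a nonzero polynomial on each.

Let $t\neq t'$ modulo $T$. By Lemma 4(a), the variations of $y(T)-y(0)$, $y(t)$ and $y(t')$ can be prescribed independently by varying $y(0)$ and adding a step function to $a$. By compactness, one finite-dimensional space of step functions does this for all pairs separated by at least a given distance. The nearby $T$-periodic trajectories with these signals are regular and form a manifold. Evaluation at one time, or at such a pair of times, is a submersion on this manifold.

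The trajectories are smooth in time between finitely many jumps. Those that meet $\mathcal B_1$ therefore form a null set, since there is one time variable and the codimension is two. Choose a trajectory that avoids $\mathcal B_1$. Then $\gamma$ is a $C^1$ immersed closed curve that misses the origin. It and all $C^1$-close curves are injective on time intervals of some fixed length.

Repeat the argument for pairs of times separated by at least this length. There are two time variables and $\mathcal B_2$ has codimension at least three. After another small perturbation, all self-crossings of $\gamma$ are therefore transversal, and hence finite in number.

**Step 3. A function of the pose.** Mark the crossing times and the jump times of $a$. There is at least one jump, since constant signals give decay. Within an arc with value $a_*\in\mathcal I$, reserve two disjoint closed intervals $H_1,H_2$ that contain no marked time and on which $z_1z_2\ne0$. Place the end of the period at the end of $H_1$.

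In a window of radius $\eta$ about each marked time, replace $a$ by a smooth function with values in $[0,1]$. It is chosen to join the neighboring values smoothly, to have the same integral over the window, and to equal $1$ on a central plateau of radius $\kappa_1\eta$. Rescaling a fixed profile makes $\kappa_1>0$ independent of $\eta$.

By variation of constants, the change of $y$ is the integral of the change of $a$ against a uniformly Lipschitz kernel. It is thus $O(\eta)$ inside the windows and $O(\eta^2)$ outside them. Integrating the velocity shows that the change of $z$ is $O(\eta^2)$ everywhere. A smooth correction of size $O(\eta^2)$ on $H_1$ restores periodicity.

The new curve $\gamma$ is $O(\eta)$-close to the old one in $C^1$ and $O(\eta^2)$-close uniformly. By transversality, all its crossing times are within $O(\eta^2)$ of marked times. For small $\eta$ they lie in the open middle halves of the plateaus, where $a=1$. The signal therefore takes the same value on all branches through a crossing.

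A partition of unity now gives a smooth function $\mu:\mathbb R^2\to[0,1]$ with $\mu(\gamma(t))=a(t)$. It can be chosen to equal $1$ near the images of the closed middle halves, and to equal $a_*$ near $\gamma(H_2)$. Removing the open middle halves from the curve leaves disjoint embedded compact arcs. Hence there is also a smooth function $\theta:\mathbb R^2\to\mathbb R$ such that, at every time,

$$\mu\equiv1\text{ near }\gamma(t)\qquad\text{or}\qquad\tfrac{d}{dt}\theta(\gamma(t))>0.\tag{10}$$

**Step 4. Stabilization.** The orbit is a periodic solution of the smooth system $\dot y=A(\mu(z_1^2,z_2^2))y$. Since $\mu$ does not depend on the velocity, the divergence of this system is $-d_1-d_2<0$. Shift time so that $H_2$ starts at $0$. The monodromy map $M$ on $\mathcal V=\mathbb R^4/\mathbb R\dot y(0)$ then satisfies $0<\det M<1$.

Let $g$ be smooth and supported inside $H_2$. Near this arc, $z$ and $\gamma$ are equivalent coordinates. Add to $\mu$ a function that vanishes on the curve, has differential $g(t)\det(\dot z(t),\cdot)$ at $z(t)$, and is supported in a thin tube about the arc. The orbit and (10) are unchanged. The values of $\mu$ stay in $[0,1]$ if the tube is thin enough.

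On $H_2$, the variation $u=e^{-A(a_*)t}\delta y$ satisfies

$$\dot u=g(t)\,b(t)\nu(t)u,\qquad b(t)=e^{-A(a_*)t}\Delta y(t),\qquad\nu(t)u=\det(\dot z(t),\delta z).$$

Here $\nu(t)\dot y(0)=0$. Also $\nu(t)b(t)=0$, because $\Delta y$ has no position entries. By Lemma 4, the values of $b$ span $\mathcal V$ and those of $\nu$ span $\mathcal V^*$.

Let $g$ consist of narrow bumps with masses $g_j$ at the times $t_j$ of Lemma 5. As their widths tend to zero, the monodromy map tends to $MG_5\cdots G_1$. For sufficiently narrow bumps, all nontrivial Floquet multipliers lie inside the unit circle. The orbit is then orbitally asymptotically stable [17, Ch. IX].

**Step 5. Six degrees of freedom.** Put $\Pi(q)=(\|q_1\|^2,\|q_2\|^2)$. Call the tangent system with $a=\mu(\Pi(q))$ the *blended system*. Let $\mathcal A$ be the compact set of states $q_i=z_i(t)n_i$, $\dot q_i=\dot z_i(t)n_i$, where $z$ is the periodic orbit and $n_1,n_2$ are arbitrary unit vectors.

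On the invariant set $\{h_1=h_2=0\}$, every solution has constant axes $n_i$ and follows the system of Step 4. Its distance to $\mathcal A$ is the distance from $y$ to the four copies of the orbit under $y_i\mapsto\pm y_i$. Thus $\mathcal A$ is asymptotically stable relative to this invariant set.

Choose a bounded open neighborhood $\mathcal N\not\ni0$ of $\mathcal A$ on which (10) holds with $\Pi(q)$ in place of $\gamma$. There are $r_0,T_1>0$ with the following property. Solutions that start with $h_1=h_2=0$ and $\operatorname{dist}(x,\mathcal A)\le r_0$ stay in $\mathcal N$ on $[0,T_1]$ and end at distance less than $r_0$. By compactness and continuous dependence, the same holds for solutions starting in

$$K=\{x:\operatorname{dist}(x,\mathcal A)\le r_0,\ \|h_1\|+\|h_2\|\le\eta_1\}$$

when $\eta_1>0$ is small. By (8), the blended flow maps $K$ into its interior at time $T_1$.

**Step 6. The scene.** Let $\mathcal D$ be a closed disc whose interior contains $0$ and $\Pi(q)$ for all states in $\mathcal N$. Define

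$$F_N=\{v\in\mathcal D:\operatorname{dist}(N\theta(v),\mathbb Z)\le\mu(v)/2\}\cup\{0\}.$$

Cover this compact set by finitely many open discs of radius $N^{-2}$ centered in it. Let $S_N$ be the preimage of their union under $\Pi$. A line through $0$ is mapped by $\Pi$ onto a ray, which meets each circle at most twice. Hence $S_N$ is a scene.

Consider solutions that obey $S_N$, with $N\to\infty$, and whose states converge uniformly on a short time interval to a solution lying in $\mathcal N$. The interval can be taken to avoid $q=0$, since $\gamma$ misses the origin and $\mathcal N$ can be chosen small. By (10), there are two local possibilities.

- If $\mu\equiv1$ nearby, the signals equal $1$.
- Otherwise $\theta(\Pi(q))$ can be used as the time variable. The signal is $1$ when $\operatorname{dist}(N\theta,\mathbb Z)\le\mu/2$, and it is $0$ when this distance exceeds $\mu/2+O(1/N)$. Averaging over the periods of length $1/N$ shows that the signals converge weakly to $\mu(\Pi(q))$.

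In both cases the limit satisfies the blended system.

Finally, suppose that no $N$ and $\varepsilon_0$ have the property in Definition 2 with this $K$ and $T_1$. Then there are $N_n\to\infty$, $\varepsilon_n\to0$, and solutions of (2) obeying $\varepsilon_nS_{N_n}$ with $\sup\|w\|=o(\varepsilon_n)$, whose rescaled states start in $K$ and lie outside $K$ a time $T_1$ later. Gronwall's inequality bounds these rescaled states. By Lemma 2, a subsequence converges. The limit satisfies the blended system as long as it is in $\mathcal N$, and hence on the whole interval by Step 5. It ends in the interior of $K$, which is a contradiction. ∎

### C. Realization by an Image Mask

The scene $S_N$ is a designed set of poses with a fine structure. For motion along and about the optical axis, it can be produced by an obstruction fixed to the camera.

**Corollary 1.** In addition to the hypotheses of Theorem 3, let $w=0$ and let the features lie in a plane parallel to the image plane at the goal. Let IBVS run whenever no feature is masked. Then there is an arbitrarily small mask, fixed in the image, for which a relatively open set of these axial motions does not converge.

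*Proof:* Use complex image coordinates, and let $Z^*$ be the common desired depth. An axial translation $z_1$ and a roll $z_2$ give $s_j=\chi s_j^*$, where $\chi=Z^*e^{-\mathrm jz_2}/(Z^*-z_1)$. Thus $e_j=(1-1/\chi)s_j$. The columns of $\widehat L$ for these two motions are $s_j/Z^*$ and $-\mathrm js_j$, and $e$ lies in their real span. The axial motions are therefore invariant under both laws.

Choose a feature with $s_j^*\ne0$. The map $z\mapsto s_j$ is a local diffeomorphism. In a small disc about $s_j^*$, mask the points that correspond to axial poses outside $\varepsilon S$. The trapped solutions of Theorem 3 have size $O(\varepsilon)$. For small $\varepsilon$, this feature stays in the disc and the others stay outside it. The set $\varepsilon K$ contains a relatively open set of axial states, which proves the claim. ∎

## VI. An Explicit Criterion and Examples

**Theorem 4.** Let Assumption 1 hold and let $\lambda_1+\lambda_2\le k_v$. The gains admit a trap if

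$$p_1\ne p_2\qquad\text{and}\qquad J(\max\{\lambda_1,\lambda_2\})>0,$$

and they are safe in every other case.

*Proof:* By Theorem 2, it suffices to consider $p_1\neq p_2$. Relabel so that $\lambda_2<\lambda_1$. Then $\lambda_1+\lambda_2<k_v$, and so $p_2>p_1$.

Consider a periodic signal that runs IBVS for a time $T_v$ and the DMP for a time $T_d$. Put $C_v=\cos(\sqrt c\,T_v)$ and $D_v=\sin(\sqrt c\,T_v)/\sqrt c$, with the usual interpretation for $c\le0$. By (5), the monodromy matrix of a subsystem with $p(-\lambda)>0$ is $e^{-\lambda T_d-k_vT_v/2}$ times a matrix with determinant $1$ and trace $2C_v-p(-\lambda)T_dD_v$. It has a multiplier at most $-1$ if and only if

$$p(-\lambda)\,T_dD_v-2C_v\ \ge\ 2\cosh(\lambda T_d+k_vT_v/2).\tag{11}$$

Strict inequality corresponds to a multiplier less than $-1$. Since $C_v\ge-1$, inequality (11) forces $T_dD_v>0$. Therefore, if (11) holds for $\lambda_1$, it holds strictly for $\lambda_2$.

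If $J(\lambda_1)>0$, the extremal signal of Lemma 1 thus makes both subsystems unstable, and Theorem 3 applies. If $J(\lambda_1)<0$, Condition II of Theorem 2 holds.

Let $J(\lambda_1)=0$, and suppose that a persistent pair exists. By Lemma 1, the values of $|z_1|$ at its extrema decrease to a positive limit. A limit of forward shifts, as in Lemma 2, is again a pair of persistent solutions, and its first component has constant amplitude. Its signal is therefore the extremal periodic signal. For this signal, the second subsystem has one multiplier outside the unit circle and one inside, so it has no persistent solution. Theorem 2 completes the proof. ∎

*Remark 3.* For $\lambda_1+\lambda_2<k_v$, Lemma 1 and the same comparison show that the tangent system converges for all signals if and only if $J(\min\{\lambda_1,\lambda_2\})<0$. For unequal rates, the tests for moving occluders and for static scenes thus use the same integral, evaluated at the slower and at the faster rate, respectively.

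The first two experiments of [1] use $k_p=5$, $k_v=10$, $\lambda_1=2.8$ and $\lambda_2=0.08$. Take $T_v=0.3$ and $T_d=15$. Then $C_v\approx2.043$ and $D_v\approx0.398$. For every $\lambda\in(0,0.09]$, the left side of (11) exceeds $20.4$ and the right side is less than $17.4$. This periodic occlusion therefore destabilizes the linearized orientation subsystem.

Table I shows what a static scene can do when only the position rate is varied. Its entries follow from the theorems and involve no simulation.

**Table I.** Outcomes for $k_p=5$, $k_v=10$ and $\lambda_2=0.08$.

| Position rate $\lambda_1$ | Tangent system under periodic occlusion | Static scenes | Reason |
|---|---|---|---|
| $2.8$, as in [1] | unstable | safe | $p_1=-15.16<0$ |
| $0.08$ | unstable | safe | $p_1=p_2$ |
| any other value in $(0,0.09]$ | unstable | trap | (11) and Theorem 3 |

The published gains need protection against a moving occluder, but they are safe in the sense of Definition 2. Equal position and orientation rates are safe as well. In this example, however, an arbitrarily small mismatch between the two rates admits a trap.

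## VII. Conclusion

This paper examined whether a static scene can defeat the DMP-IBVS switched system when no dwell time is enforced. For a translating camera and the scenes of Definition 1, it cannot. For six degrees of freedom near the goal, a trap requires $p(-\lambda_1)\ne p(-\lambda_2)$ and a signal that sustains both linearized subsystems. Under the same inequality, unbounded joint amplification is sufficient. The classification is complete for $\lambda_1+\lambda_2\le k_v$.

Two limitations remain. For $\lambda_1+\lambda_2>k_v$ and $\lambda_1\neq\lambda_2$, the marginal case in which $m_a(t)$ is uniformly bounded but does not always tend to zero is not decided. Marginal switched systems of dimension four need not have periodic nondecaying solutions [18], so this case may require a different construction. In addition, the size $\varepsilon_0$ in the six-degree-of-freedom results depends on the scene, and no numerical bound on it is given.
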